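\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Complexity of Manipulation in Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incentive ratio tells us how much an agent can gain by misreporting his utility function. We ask whether he can compute that gain. We consider exchange economies with $m$ commodities in which endowments are strictly positive and every commodity is wanted by someone. In Cobb--Douglas markets an arbitrarily accurate best report can be found in polynomial time. In linear markets it is NP-hard, for every $\epsilon>0$, to distinguish economies where no report multiplies the agent's utility by more than $1+\epsilon$ from economies where some report multiplies it by $m^{1-\epsilon}$. The exponent is optimal, because the truth is always within a factor $m$ of the best report. The same hardness holds for CES utilities with any fixed rational parameter $0<\rho<1$, with the exponent $1$ replaced by $\max\{\rho,1/(1+\rho)\}$.
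\end{abstract}

\section{Introduction}

A mechanism that is not truthful can be defended in two ways: lying may pay little, or a good lie may be hard to find. For the competitive equilibrium mechanism the first defence is measured by the \textit{incentive ratio} \cite{Chen2011,Chen2012}, and in Fisher markets with gross substitutes it succeeds. Polak \cite{Polak} showed that the Fisher bounds do not carry over to exchange economies. He also describes manipulation as ``computationally challenging'', but does not analyse its complexity. In this paper we examine that second defence. Given a complete description of the economy, can an agent work out what lying is worth to him?

We adopt Polak's assumptions of positive endowments and strong competitiveness. The answer then depends sharply on the utility functions. In Cobb--Douglas markets manipulation is easy: the best report solves a convex program (Theorem~\ref{thm:cd}). In linear markets it is essentially as hard to approximate as it could be. It is NP-hard to tell whether the best report improves the agent's utility by a factor of at most $1+\epsilon$ or at least $m^{1-\epsilon}$, where $m$ is the number of commodities (Theorem~\ref{thm:hard}). This factor never exceeds $m$. So unless $\mathrm{P}=\mathrm{NP}$, no efficient strategy has a worst-case guarantee that improves on that of telling the truth by a factor $m^{\epsilon}$.

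The hardness is not caused by ties or by equilibrium selection. It persists for CES utilities with any fixed rational parameter $\rho\in(0,1)$, where the equilibrium allocation is unique. There the exponent is $\max\{\rho,1/(1+\rho)\}$, which is at least $(\sqrt5-1)/2$. It tends to $1$ as $\rho\to0$, although the limiting Cobb--Douglas case is tractable.

\subsection*{Related work}
In Fisher markets the incentive ratio is $2$ for Leontief and linear utilities and $e^{1/e}$ for Cobb--Douglas utilities \cite{Chen2011,Chen2012}. It is at most $2$ for gross substitutes \cite{Chen2022}. Truthful reporting is therefore a $2$-approximation in those markets, and Theorem~\ref{thm:hard} has no Fisher counterpart. The work closest to ours is \cite{Polak}, which bounds the ratio of Cobb--Douglas exchange economies by $m$. Our algorithm starts from two ingredients used there: the linear equilibrium equations of Eaves \cite{Eaves}, and a normalisation in which the manipulator's budget does not depend on his report. Nash equilibria of the linear reporting game are studied in \cite{Adsul} for Fisher markets and in \cite{Mehta} for exchange markets.

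Complexity as an obstacle to manipulation goes back to Bartholdi, Tovey and Trick \cite{BTT} in voting. Aziz et al.\ \cite{Aziz} showed that an expected-utility best response to the probabilistic serial rule is NP-hard to compute. Profit-maximising pricing against unit-demand buyers is APX-hard \cite{Guruswami}. We know of no earlier inapproximability result for manipulating competitive equilibria. In the markets we consider, the equilibrium itself can be computed in polynomial time, exactly for linear utilities \cite{Jain} and approximately for gross substitutes \cite{CMV}. Our reduction starts from the hardness of independent set \cite{Hastad,Zuckerman}, and its use of tuples of vertices is borrowed from graph products \cite{BS}.

\subsection*{Organisation}
Section~\ref{sec:prelim} sets up the model and the computational problem. Section~\ref{sec:results} treats Cobb--Douglas markets first, then gives the reduction for linear and CES markets, and finally shows that it is tight in the linear case. Section~\ref{sec:conclusion} lists what remains open.

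\section{Preliminaries, equilibria and manipulation}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\log$ for the natural logarithm.

\begin{definition}[Exchange economy and equilibrium]
An economy $\xi$ has agents $i\in[n]$ with utility functions $u_i:\mathbb R^m_+\to\mathbb R_+$ and endowments $e_i\in\mathbb R^m_+$, where $\sum_i e_i=\mathbf 1$. A demand of agent $i$ at prices $p$ is a bundle that maximises $u_i$ among those costing at most his income $p\cdot e_i$. A competitive equilibrium is a pair $(p,x)$ in which every $x_i$ is a demand and $\sum_i x_i=\mathbf 1$.
\end{definition}

In any one economy all utility functions, true or reported, come from one of the following classes. Each is homogeneous of degree one.
\begin{enumerate}
\item Cobb--Douglas: $u(x)=\prod_j x_j^{\alpha_j}$, where $\alpha\ge0$ and $\sum_j\alpha_j=1$.
\item $\rho$-CES, for a fixed $\rho\in(0,1]$: $u(x)=\big(\sum_j(\alpha_jx_j)^\rho\big)^{1/\rho}$, where $\alpha\ge0$ and $\alpha\ne0$. The case $\rho=1$ is the linear one.
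\end{enumerate}
We call $\alpha_j$ the \emph{weight} of commodity $j$, and say that the agent \emph{wants} $j$ if $\alpha_j>0$. Weights and endowments are given to algorithms as rationals in binary. The following assumption of \cite{Polak} is in force throughout.

\begin{assumption}\label{ass}
All endowments are strictly positive. Under the true profile and under the reported one, every commodity is wanted by some agent (strong competitiveness).
\end{assumption}

An equilibrium then exists \cite{AD}, all equilibrium prices are positive, and every agent spends his whole income.

Put $\kappa=1/\rho-1$. For $\rho<1$, a CES agent divides his income among the commodities in proportion to $(\alpha_j/p_j)^{1/\kappa}$. For $\rho=1$, he buys only commodities that maximise $\alpha_j/p_j$. In both cases, if he spends a fraction $\theta>0$ of his income on $j$, then
\begin{equation}\label{eq:share}
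\frac{\alpha_j}{p_j}\ \ge\ \theta^{\kappa}\,\frac{\alpha_k}{p_k}\qquad\text{for every commodity }k.
\end{equation}

\subsection{The incentive ratio of a given economy and an illustration}

Agent $1$ is strategic, and the others are called \emph{honest}. Let $\mathcal E(u_1')$ be the set of equilibrium allocations when agent $1$ reports $u'_1$.

\begin{definition}[Gain]
The gain of a report $u_1'$ and the incentive ratio of $\xi$ are
$$\zeta(\xi,u_1')=\frac{\max_{x'\in\mathcal E(u_1')}u_1(x_1')}{\min_{x\in\mathcal E(u_1)}u_1(x_1)},\qquad \zeta(\xi)=\sup_{u_1'}\zeta(\xi,u_1').$$
\end{definition}

The denominator is at least $u_1(e_1)>0$. The incentive ratio of a class of markets is the supremum of $\zeta(\xi)$ over the class. Our problem is to approximate $\zeta(\xi)$ for a given $\xi$.

Call $(p,x)$ an \emph{outcome} if $p$ is strictly positive, each honest agent receives a demand at $p$, and $x_1=\mathbf 1-\sum_{i\ne1}x_i\ge0$. Every equilibrium under every report is an outcome. The second part of the next proposition is a partial converse. The first part is standard.

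\begin{proposition}\label{prop:impl}
\begin{enumerate}
\item[i)] Under any report, equilibrium prices are unique up to scaling.
\item[ii)] Let $(p,x)$ be an outcome of a $\rho$-CES economy in which $x_1$ is strictly positive and every honest agent has a unique demand. Then $\mathcal E(u_1')=\{x\}$ for some $\rho$-CES report $u_1'$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Suppose $p,p'$ are non-proportional equilibrium prices. Scale them so that $p'\le p$ and $S=\{j:p'_j=p_j\}$ is nonempty. No agent spends a larger fraction of his income on $S$ at $p'$ than at $p$. For Cobb--Douglas agents the fraction is constant, and for $\rho<1$ the claim follows from the formula above. A linear agent who buys something in $S$ at $p'$ buys only in $S$ at $p$. All incomes are strictly lower at $p'$, so total spending on $S$ is strictly lower. But it equals $\sum_{j\in S}p_j$ in both equilibria, a contradiction.

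ii) Honest agents spend their incomes, so $p\cdot x_1=p\cdot e_1$. With reported weights $\alpha'_{j}=p_j(p_jx_{1j})^\kappa$, the bundle $x_1$ is a demand at $p$. Hence $(p,x)$ is an equilibrium. Part i) and the uniqueness of honest demands exclude any other allocation.
\end{proof}

\begin{example}\label{exa}
To see where large gains come from, set Assumption~\ref{ass} aside for a moment. For $j<m$, let commodity $j$ belong to an honest agent who wants only $j+1$. Agent $1$ owns commodity $m$ and has $u_1(x_1)=\sum_{j<m}x_{1j}$. In an outcome, $x_{11}=1$ and $x_{1j}=1-p_{j-1}/p_j$ for $j\ge2$. When truthful he buys only the cheapest commodities he wants, and his utility is $1$. Reporting the weights $2^j$ supports the prices $p_j=2^j$ and gives him utility $m/2$.
\end{example}

In the example agent $1$ gains by making prices climb geometrically. Our reduction makes a long climb possible only when a given graph has a large independent set.

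\section{Manipulation in Cobb--Douglas, linear and CES markets}
\label{sec:results}

\subsection{Cobb--Douglas markets}

\begin{theorem}\label{thm:cd}
Given a Cobb--Douglas economy $\xi$ satisfying Assumption~\ref{ass} and $\epsilon\in(0,1)$, a report with gain at least $(1-\epsilon)\zeta(\xi)$ can be computed in time polynomial in the size of $\xi$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $R_{kj}=\sum_{i\ne1}e_{ik}\alpha_{ij}$. Row $k$ of $R$ sums to $1-e_{1k}<1$. So $G=(I_m-R)^{-1}=\sum_{t\ge0}R^t$ is nonnegative, has $G_{jj}\ge1$, and can be computed in polynomial time.

Let agent $1$ report the row vector of weights $a$, and normalise $p\cdot e_1=1$. Market clearing reads $p=a+pR$. Hence $p=aG$ and $x_{1j}=a_j/(aG)_j$. This is continuous at every admissible $a$, so it suffices to consider strictly positive reports. If $a_j$ is proportional to $\exp(y_j)$, then
$$-\log u_1(x_1)=F(y):=\sum_j\alpha_{1j}\log\sum_kG_{kj}\exp(y_k-y_j).$$
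As usual in geometric programming, $F$ is convex. It is also $2$-Lipschitz in the maximum norm.

It remains to bound the domain. Let $\eta=\epsilon/8$, and let $\Gamma$ be an integer within $2$ above $\log(m\max_{k,j}G_{kj}/\eta)$. Given $y$, sort its coordinates and shrink to $\Gamma$ every gap between consecutive coordinates that exceeds $\Gamma$. A difference $y_k-y_j$ increases only if it is negative and spans a shrunken gap, in which case its new value is at most $-\Gamma$. So each inner sum in $F$ grows by at most $\eta$. These sums are at least $1$, so $F$ grows by at most $\eta$. Since $F$ is unchanged by adding a multiple of $\mathbf 1$, its minimum on $[0,m\Gamma]^m$ is within $\eta$ of its infimum.

The ellipsoid method minimises a Lipschitz convex function on a box to additive error $\eta$ in polynomial time, provided the function can be evaluated to any precision in polynomial time \cite[Section 4.3]{GLS}. Apply it to $F$. Replace each $\exp(y_j)$ by a rational within a factor $\exp(\eta)$ of it, and normalise. The total loss in $\log u_1$ is at most $4\eta<\epsilon$.
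\end{proof}

\subsection{An economy built from a graph}

Fix a rational $\rho\in(0,1]$, an integer $d\ge2$ and a rational $\delta\in(0,1/2)$. Let $H$ be a graph on $q$ vertices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho,d,\delta$, and $q$ is assumed large in terms of these.

Number the $N=q^d$ ordered $d$-tuples of vertices by $k\in[N]$, and let $V_k$ be the set of vertices in tuple $k$. The economy contains $M$ commodities called \emph{prizes}, with $M/N$ prizes for each tuple. It comes in two versions. Only version A is needed for linear markets.
\begin{center}
\begin{tabular}{lcccc}
\hline
&$L$&$M$&$\lambda$&$\gamma$\\
\hline
Version A&$N$&$N$&$N^{\rho}$&$\rho$\\
Version B&$\lceil N^{1/\rho}\rceil$&$NL$&$N^{1/\rho}$&$1/(1+\rho)$\\
\hline
\end{tabular}
\end{center}
Here $L$ is the length of the climb and $\lambda$ is roughly the gain we aim for. In both versions
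\begin{equation}\label{eq:par}
\lambda^\rho\le N\le M,\qquad \max\{N,\lambda\}\le L,\qquad M^\gamma\le2\lambda .
\end{equation}
We also put
$$D=L^3,\qquad B=D^{2\lceil\kappa\rceil+3},\qquad K=B^2D^2,\qquad \omega=D^{-L-9}.$$
Note that $\log K=O(\log N)$ and $(1-\omega)^L\ge1/2$.

We specify \emph{main endowments} $\bar e_i$ that sum to $\mathbf 1$, and ``owns'' always refers to these. The actual endowments are
$$e_i=(1-\omega)\bar e_i+\frac{\omega}{n}\mathbf 1 .$$
Weights that are not mentioned are zero. A \emph{courier from $j$ to $j'$} is an honest agent who owns a share of $j$ and wants only $j'$.

\paragraph{The common part.}
There are a \emph{sink} commodity $s$ and a \emph{base} commodity $b$. Each vertex $v$ has commodities $c_{v,0},\dots,c_{v,L-1}$ and \emph{outlets} $o_{v,1},\dots,o_{v,L}$. We write $c_{v,L}=b$.
\begin{itemize}
\item For $i\in[L]$, \emph{switch} $(v,i)$ is an honest agent with weight $1$ on $c_{v,i}$ and weight $B$ on $o_{v,i}$. For $i\ge2$ he owns all of $c_{v,i-1}$.
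\item For each neighbour $w$ of $v$ and each $i\in[L]$, there is a courier from $c_{v,0}$ to $o_{w,i}$. These couriers and switch $(v,1)$ own equal shares of $c_{v,0}$.
\item Each outlet is owned by a courier to $s$.
\item Agent $1$ owns $s$. His true weights are $1$ on $b$ and on every prize, and
$T=\big\lceil (MN^{2\delta})^{1/\rho}/\lambda\big\rceil$ on $s$.
\end{itemize}

\paragraph{Version A.}
Tuple $k$ has one prize $g_k$. There are further commodities $t_2,\dots,t_N$, and we write $t_1=b$ and $t_{N+1}=s$.
\begin{itemize}
\item For $k\in[N]$, commodity $t_k$ is owned by a courier to $t_{k+1}$.
\item For each $v\in V_k$, a courier from $g_k$ to $c_{v,0}$ owns a share $1/D$ of $g_k$.
\item The rest of $g_k$ is owned by \emph{keeper} $k$, an honest agent with weight $1$ on $g_k$ and weight $8$ on $t_k$.
\end{itemize}

\paragraph{Version B.}
Tuple $k$ has prizes $g_{k,1},\dots,g_{k,L}$.
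\begin{itemize}
\item For each $k$, a courier from $b$ to $g_{k,1}$ owns a share $D^{-5}$ of $b$. The rest of $b$ is owned by a courier to $s$.
\item For $i<L$, the prize $g_{k,i}$ is owned by a courier to $g_{k,i+1}$.
\item The prize $g_{k,L}$ is owned in equal shares by couriers to $c_{v,0}$, one for each $v\in V_k$.
\end{itemize}

In both versions every commodity is wanted by an honest agent, so Assumption~\ref{ass} holds for every report. We have $N\le m=O(qM)$. Also $n,m=O(L^2)$, so $n,m\le D/4$. The economy can be written down in time polynomial in $q$.

The idea is as follows. To collect many prizes, agent $1$ must make most of them far more expensive than $b$, as in Example~\ref{exa}. An expensive prize sends money to $c_{v,0}$ for each vertex $v$ of its tuple. Normally the switches of $v$ drain this money through the outlets. If a neighbour of $v$ also receives much money, those outlets become expensive. The money then flows on to $b$, raises its price and cancels the climb. Tuples allow all the prizes to share just $q$ chains of switches, which keeps $m$ close to $M$.

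\subsection{What the manipulator can and cannot obtain}

In an outcome, write $p(j)$ for the price of $j$ and $x(j)$ for the amount of $j$ that agent $1$ receives. The honest agents together spend exactly $(1-x(j))\,p(j)$ on $j$. In particular, a courier from $j$ to $j'$ with share $a$ forces
\begin{equation}\label{eq:courier}
p(j')\ \ge\ (1-x(j'))\,p(j')\ \ge\ (1-\omega)\,a\,p(j).
\end{equation}
Call a prize $g$ \emph{cheap} if $p(g)\le Kp(b)$, and \emph{expensive} otherwise.

\begin{proposition}\label{prop:sound}
The following hold in every outcome.
\begin{enumerate}
\item[i)] The set $I_p=\{v:p(c_{v,0})>B^2p(b)\}$ is independent in $H$.
\item[ii)] If tuple $k$ has an expensive prize, then $V_k\subseteq I_p$.
\item[iii)] $\sum_{g\text{ cheap}}x(g)^\rho=O(M\lambda^{-\rho}\log N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Let $v,w$ be adjacent and put $P=\min\{p(c_{v,0}),p(c_{w,0})\}$. The couriers from $c_{w,0}$ have shares of at least $1/n$, so \eqref{eq:courier} gives $p(o_{v,i})\ge P/D$ for all $i$.

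Consider switch $(v,i)$. If he spends more than a fraction $1/D$ of his income on his outlet, then \eqref{eq:share} gives
$$p(c_{v,i})\ \ge\ \frac{p(o_{v,i})}{BD^{\kappa}}\ \ge\ \frac{P}{BD^{\kappa+1}}.$$
Otherwise he spends at least a fraction $1-1/D$ on $c_{v,i}$. With $\mu=(1-1/D)(1-\omega)$, this gives $p(c_{v,i})\ge\mu\,p(c_{v,i-1})$ if $i\ge2$, and $p(c_{v,1})\ge\mu P/D$ if $i=1$.

By induction, $p(c_{v,i})\ge\mu^iP/(BD^{\kappa+1})$ for all $i\in[L]$. Since $\mu^L\ge1-2L/D\ge1/2$ and $2D^{\kappa+1}\le B$, we obtain $p(b)\ge P/B^2$. So $v$ and $w$ are not both in $I_p$.

ii) Let $g$ be a prize of tuple $k$ and let $v\in V_k$. A sequence of at most $L$ couriers leads from $g$ to $c_{v,0}$. The last has share at least $1/D$, and the others have share $1$. By \eqref{eq:courier}, $p(c_{v,0})\ge p(g)/(2D)$. If $g$ is expensive, this exceeds $B^2p(b)$.

iii) \emph{Version A.} Let $\theta_k$ be the fraction of his income that keeper $k$ spends on $t_k$. His income is at least $(1-\omega)(1-d/D)\,p(g_k)$, and he spends the remaining fraction on $g_k$. Therefore
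\begin{equation}\label{eq:keeper}
x(g_k)\le\theta_k+\omega+d/D\le\theta_k+1/N .
\end{equation}
If $\theta_k>0$, then \eqref{eq:share} gives
\begin{equation}\label{eq:threshold}
p(g_k)\ge\theta_k^\kappa\,p(t_k)/8 .
\end{equation}
His income is at least $p(g_k)/2$ and $1+\kappa=1/\rho$, so he spends at least $\theta_k^{1/\rho}p(t_k)/16$ on $t_k$. For $k\ge2$, adding the spending of the courier from $t_{k-1}$ yields
$$(1-\omega)\,p(t_{k-1})\le\big(1-\theta_k^{1/\rho}/16\big)\,p(t_k)\le\exp\big(-\theta_k^{1/\rho}/16\big)\,p(t_k).$$

Let $k^*$ be the largest $k$ for which $g_k$ is cheap and $\theta_k\ge1/N$, or $k^*=1$ if there is none. In either case $p(t_{k^*})\le8N^\kappa Kp(b)$, using \eqref{eq:threshold} in the first. Multiplying the last display over $2\le k\le k^*$ gives
$$\sum_{k\le k^*}\theta_k^{1/\rho}\le1+16\log(16N^\kappa K)=O(\log N).$$
By concavity of $z\mapsto z^{\rho^2}$, it follows that $\sum_{k\le k^*}\theta_k^\rho=O(N^{1-\rho^2}\log N)$. A cheap prize with $k>k^*$ has $\theta_k<1/N$. So \eqref{eq:keeper} and subadditivity of $z\mapsto z^\rho$ give
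$$\sum_{g\text{ cheap}}x(g)^\rho\le\sum_{k\le k^*}\theta_k^\rho+2N^{1-\rho}=O(N^{1-\rho^2}\log N).$$
This is the claim, since $M\lambda^{-\rho}=N^{1-\rho^2}$.

\emph{Version B.} Applying \eqref{eq:courier} along $b,g_{k,1},\dots,g_{k,i}$ gives
$$p(g_{k,i})\ \ge\ \tfrac12D^{-5}p(b)\exp\Big(\sum_{h\le i}x(g_{k,h})\Big).$$
Use this for the last cheap prize of tuple $k$, if there is one. It shows that the amounts $x(g)$ of the cheap prizes of that tuple sum to at most $\log(2D^5K)=O(\log N)$. By concavity, their $\rho$-th powers sum to $O(L^{1-\rho}\log N)$. Finally, sum over $k$ and use $NL^{1-\rho}\le M\lambda^{-\rho}$.
\end{proof}

\begin{proposition}\label{prop:complete}
Let $I$ be an independent set of $H$, and call tuple $k$ \emph{selected} if $V_k\subseteq I$. Some report has a unique equilibrium allocation, in which agent $1$ receives at least $1/4$ of every prize of every selected tuple.
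\end{proposition}

\begin{proof}
Set $p(b)=1$ and $p(s)=D^{L+2}$. In version A set $p(t_k)=D^{k-1}$ for $k\in[N]$. The remaining prices are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
&$v\in I$, or $k$ selected&otherwise\\
\hline
$p(c_{v,i})$, $0\le i<L$&$D^{L-i}$&$(i+1)D^{-2}$\\
$p(o_{v,i})$&$D^{L-i+2}$&$D^{L+1}$\\
$p(g_k)$, version A&$D^{k-1}/4$&$D^{-2}$\\
$p(g_{k,i})$, version B&$D^{i-1}$&$iD^{-4}$\\
\hline
\end{tabular}
\end{center}
Since $D^2<B<D^{L+1}$, a switch of $v$ has strictly larger weight per unit price on his outlet if $v\in I$, and on $c_{v,i}$ if $v\notin I$. For keeper $k$ it is strictly larger on $t_k$ if $k$ is selected, and on $g_k$ otherwise. So honest demands are unique, even when $\rho=1$.

We first compute demands as if the endowments were $\bar e_i$. Call an agent's demand for a commodity \emph{small} if it is at most $1/D$.

\emph{Switches.} Let $v\in I$. Switch $(v,i)$ has income at most $D^{L-i+1}$, so his demand for the outlet is small. If he spends a fraction $\theta>0$ on $c_{v,i}$, then \eqref{eq:share} gives $\theta^\kappa\le D^2/B\le D^{-2\kappa-1}$. This is impossible for $\kappa=0$, and otherwise forces $\theta\le D^{-2}$. So his demand for $c_{v,i}$ is small as well.

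Let $v\notin I$. Switch $(v,i)$ has income at most $iD^{-2}\le1/D$. His demand for the outlet is small, and so is his demand for $b$ when $i=L$. For $i<L$ he demands at most $i/(i+1)\le1-1/D$ of $c_{v,i}$, which no other honest agent wants.

\emph{Keepers.} Keeper $k$ has income at most $(1-1/D)\,p(g_k)$. So he demands at most $1/4$ of $t_k$ and at most $1-1/D$ of $g_k$, which no other honest agent wants. If $k$ is selected, he spends at most half of his income on $g_k$, and so demands at most $1/2$ of it.

\emph{Couriers.} Their demands are small in the following cases.
\begin{itemize}
\item Couriers to $s$, because all other prices are at most $D^{L+1}$.
\item Couriers to $o_{w,i}$ with $w\notin I$, because their income is at most $D^L$.
\item Couriers to $o_{w,i}$ with $w\in I$. No neighbour of $w$ lies in $I$, so their income is at most $D^{-2}$.
\item Couriers to $c_{v,0}$ from a selected tuple. Their income is at most $D^{L-1}$, and $v\in I$.
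\item Couriers to $c_{v,0}$ from any other tuple, because their income is at most $D^{-3}$.
\item Couriers to $t_k$, to $g_{k,1}$, and to $g_{k,i}$ with $k$ selected, directly from the prices.
\end{itemize}
There remain the couriers to $g_{k,i}$ with $i\ge2$ and $k$ not selected. Each demands $(i-1)/i\le1-1/D$ of a prize that no other honest agent wants.

The small demands for any one commodity sum to at most $n/D\le1/4$. Hence total honest demand is at most $1-1/D$ for every commodity, and at most $1/2$ for the prizes of selected tuples.

Now return to the actual endowments. Spending fractions do not depend on income, and each income rises by at most $(\omega/n)\sum_jp(j)$. All prices lie in $[D^{-4},D^{L+2}]$. So total honest demand for a commodity rises by at most $\omega mD^{L+6}\le D^{-2}$. We have found an outcome in which agent $1$ gets a positive amount of everything, and at least $1/4$ of each prize of a selected tuple. Proposition~\ref{prop:impl} ii) provides the report.
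\end{proof}

\subsection{Hardness and its tightness in linear markets}

We use the following theorem of Zuckerman \cite{Zuckerman}, which derandomises a result of H\aa stad \cite{Hastad}. For every $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs on $q$ vertices with independence number at most $q^\delta$ from those with independence number at least $q^{1-\delta}$.

\begin{theorem}\label{thm:hard}
Fix a rational $\rho\in(0,1]$ and $\epsilon\in(0,1/2)$, and let $\gamma=\max\{\rho,1/(1+\rho)\}$. Given a $\rho$-CES economy $\xi$ satisfying Assumption~\ref{ass}, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[a)] $\zeta(\xi)\le1+\epsilon$.
\item[b)] Some report has a unique equilibrium allocation, and this gives agent $1$ at least $m^{\gamma-\epsilon}$ times his utility in every truthful equilibrium.
\end{enumerate}
In particular, for linear economies the factor in b) is $m^{1-\epsilon}$.
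\end{theorem}

\begin{proof}
Choose $d$ and $\delta$ with $1/d+3\delta/\rho<\epsilon$. Given $H$, build the version of the economy that has the stated $\gamma$. In every outcome, Proposition~\ref{prop:sound} iii) gives
\begin{equation}\label{eq:total}
u_1(x_1)^\rho\le T^\rho+O(M\lambda^{-\rho}\log N)+\sum_{g\text{ expensive}}x(g)^\rho .
\end{equation}
The contribution of $b$ is absorbed in the middle term, since $M\lambda^{-\rho}\ge1$ by \eqref{eq:par}. As $T^\rho\ge M\lambda^{-\rho}N^{2\delta}$, the middle term is $o(T^\rho)$.

\emph{Truthful equilibria.} Agent $1$ gives the same weight to $b$ and to each prize. If $\rho=1$, he therefore buys no expensive prize. If $\rho<1$, an expensive prize $g$ has
$$x(g)=x(b)\big(p(b)/p(g)\big)^{1/(1-\rho)}\le1/K\le1/\lambda .$$
So the last term of \eqref{eq:total} is at most $M\lambda^{-\rho}=o(T^\rho)$. On the other hand he can afford his endowment, and $u_1(e_1)\ge(1-\omega)T$. Whatever the graph, his utility in every truthful equilibrium is thus $(1+o(1))T$.

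\emph{Independence number at most $q^\delta$.} By Proposition~\ref{prop:sound} i) and ii), in any outcome at most $|I_p|^d\le N^\delta$ tuples have an expensive prize. By \eqref{eq:par}, the last term of \eqref{eq:total} is at most
$$N^\delta M/N\le M\lambda^{-\rho}N^\delta=o(T^\rho).$$
No outcome gives agent $1$ more than $(1+o(1))T$, so a) holds for large $q$.

\emph{Independence number at least $q^{1-\delta}$.} A largest independent set selects at least $N^{1-\delta}$ tuples, which have at least $MN^{-\delta}$ prizes. The report of Proposition~\ref{prop:complete} gives utility at least $\frac14(MN^{-\delta})^{1/\rho}$. Truthful utility is at most $2T\le4(MN^{2\delta})^{1/\rho}/\lambda$. The ratio is therefore at least $\lambda N^{-3\delta/\rho}/16$.

From $m=O(qM)$ and \eqref{eq:par} we get $m^\gamma=O(N^{1/d}\lambda)$. Since $N\le m$, the ratio is $\Omega(m^{\gamma-1/d-3\delta/\rho})$. So b) holds for large $q$.
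\end{proof}

The bound in case a) was proved for all outcomes. The hardness therefore remains if agent $1$ may report utility functions outside the CES class.

To see that the exponent is optimal for $\rho=1$, we need the linear counterpart of Polak's bound. The proof splits the commodities according to the direction of their price change, a device familiar from Fisher markets (see e.g.\ \cite[Lemma 3.4]{BGM}). The unbounded linear example in \cite{Polak} has an agent with zero utility and violates Assumption~\ref{ass}, so there is no conflict with it.

\begin{proposition}\label{prop:upper}
Every linear economy satisfying Assumption~\ref{ass} has $\zeta(\xi)\le m$.
\end{proposition}

\begin{proof}
Let $(p,x)$ be a truthful equilibrium and $(p',x')$ any outcome. Fix $j$ and scale $p'$ so that $p'_j=p_j$. Let $S=\{k:p'_k\le p_k\}$, and let $\pi$ be the coordinatewise minimum of $p$ and $p'$.

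Let $J$ be the set of honest agents who buy something in $S$ at $p$. At $p'$ they buy only in $S$. The other honest agents buy only outside $S$ at $p$. Hence
$$\sum_{i\in J}\pi\cdot e_i\le\sum_{k\in S}p'_k-p_jx'_{1j},\qquad\sum_{i\notin J,\ i\ne1}\pi\cdot e_i\le\sum_{k\notin S}p_k .$$
Adding gives $\pi\cdot(\mathbf 1-e_1)\le\pi\cdot\mathbf 1-p_jx'_{1j}$, so $p_jx'_{1j}\le\pi\cdot e_1\le p\cdot e_1$. Summing over $j$ shows that agent $1$ can afford $x'_1/m$ at $p$. Therefore $u_1(x_1')\le m\,u_1(x_1)$.
\end{proof}

\begin{corollary}
Consider linear economies satisfying Assumption~\ref{ass}, and let $\epsilon\in(0,1/2)$. The truthful report always has gain at least $\zeta(\xi)/m$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following:
\begin{enumerate}
\item[i)] find a report with gain above $1+\epsilon$ whenever $\zeta(\xi)\ge m^{1-\epsilon}$;
\item[ii)] always find a report with gain at least $\zeta(\xi)/m^{1-\epsilon}$.
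\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:upper}. Exact equilibrium prices of a linear economy can be computed in polynomial time \cite{Jain}, and they are unique up to scaling. At these prices the equilibrium allocations form an explicit polytope. So the gain of a given report can be computed by linear programming, and an algorithm as in i) would distinguish the two cases of Theorem~\ref{thm:hard}.

For ii), apply the theorem with $\epsilon/2$. In case b) the algorithm would find a gain of at least $m^{\epsilon/2}$. This exceeds $1+\epsilon/2$ for the large economies produced by the reduction.
\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[!h]
\caption{Approximating the incentive ratio of a given exchange economy under Assumption~\ref{ass}. For comparison, in the corresponding Fisher markets truthful reporting is within a factor $2$ of the best report \cite{Chen2012,Chen2022}.}
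\label{tab}
\begin{center}
\begin{tabular}{ll}
\hline
Market&Complexity\\
\hline
Cobb--Douglas&any accuracy in polynomial time\\
CES, rational $0<\rho<1$&NP-hard within $m^{\max\{\rho,1/(1+\rho)\}-\epsilon}$\\
Linear&NP-hard within $m^{1-\epsilon}$; the truth achieves $m$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
Under positive endowments and strong competitiveness, computational cost gives Cobb--Douglas exchange economies no protection against a fully informed manipulator. In linear economies, and in CES economies with a fixed rational $0<\rho<1$, it is NP-hard for him even to tell a negligible gain from a polynomially large one.

These are worst-case statements. Our economies contain exponentially small endowments, and the profitable report produces exponentially large price ratios, although the economies themselves have polynomial size. It would be interesting to know what can be computed when price ratios are polynomially bounded. We have also not determined the optimal exponent for $0<\rho<1$, nor treated complementary commodities ($\rho<0$).

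\begin{thebibliography}{99}

\bibitem{Adsul} B. Adsul, C. S. Babu, J. Garg, R. Mehta, and M. Sohoni. Nash equilibria in Fisher market. In \emph{SAGT}, 2010.

\bibitem{AD} K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22:265--290, 1954.

\bibitem{Aziz} H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, N. Narodytska, and T. Walsh. Manipulating the probabilistic serial rule. In \emph{AAMAS}, 2015.

\bibitem{BTT} J. J. Bartholdi, C. A. Tovey, and M. A. Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6:227--241, 1989.

\bibitem{BS} P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. \emph{Information and Computation}, 96:77--94, 1992.

\bibitem{BGM} S. Br\^anzei, V. Gkatzelis, and R. Mehta. Nash social welfare approximation for strategic agents. arXiv:1607.01569, 2016.

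\bibitem{Chen2022} N. Chen, X. Deng, B. Tang, H. Zhang, and J. Zhang. Incentive ratio: A game theoretical analysis of market equilibria. \emph{Information and Computation}, 2022.

\bibitem{Chen2012} N. Chen, X. Deng, H. Zhang, and J. Zhang. Incentive ratios of Fisher markets. In \emph{ICALP}, pages 464--475, 2012.

\bibitem{Chen2011} N. Chen, X. Deng, and J. Zhang. How profitable are strategic behaviors in a market? In \emph{ESA}, pages 106--118, 2011.

\bibitem{CMV} B. Codenotti, B. McCune, and K. Varadarajan. Market equilibrium via the excess demand function. In \emph{STOC}, 2005.

\bibitem{Eaves} B. C. Eaves. Finite solution of pure trade markets with Cobb--Douglas utilities. In \emph{Economic Equilibrium: Model Formulation and Solution}, pages 226--239, 1985.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

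\bibitem{Guruswami} V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem{Hastad} J. H\aa stad. Clique is hard to approximate within $n^{1-\epsilon}$. \emph{Acta Mathematica}, 182:105--142, 1999.

\bibitem{Jain} K. Jain. A polynomial time algorithm for computing an Arrow--Debreu market equilibrium for linear utilities. \emph{SIAM Journal on Computing}, 37:303--318, 2007.

\bibitem{Mehta} R. Mehta and M. Sohoni. Exchange markets: Strategy meets supply-awareness. In \emph{WINE}, pages 361--362, 2013.

\bibitem{Polak} I. Polak. The incentive ratio in exchange economies. arXiv:1609.02423, 2016.

\bibitem{Zuckerman} D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
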